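# How Large an Initial Error Can a Regular Bearing-Driven Formation Tolerate Without Collision?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately each of $n$ Euler–Lagrange agents must be placed for a bearing-driven adaptive tracking law to avoid collisions. The target formations are *regular*: they fill a non-degenerate convex region of $\mathbb R^d$ evenly, have edges of bounded length, and are uniformly bearing rigid near every agent. When the other initial errors vanish, a position error of order $n^{1/d-1/2}$ at every follower is shown to be safe. In the plane, this tolerance is independent of the size of the formation. The exponent is sharp. For every $d\ge3$ and $\varepsilon>0$, we construct uniformly regular formations with two leaders in which errors of order $n^{1/d-1/2+\varepsilon}$ cause an exact collision. Velocity, parameter and observer errors are covered by a sufficient condition that does not involve the smallest eigenvalue of the bearing Laplacian.

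## 1. Introduction

Bearing-based control specifies a formation through the directions between neighbors. It rests on the theories of bearing rigidity and localizability (Zhao and Zelazo, 2016a,b). Moving leaders were treated for double integrators by Zhao and Zelazo (2017), and for uncertain Euler–Lagrange agents by Cheng, Guay, Wang and Che (2025). Song, Liu and Feng (2026) gave a bearing-only Euler–Lagrange design, whose initial condition bounds a network-wide Lyapunov function.

The closest result to ours is Proposition 1 of Cheng et al. (2025). It excludes collisions if

$$\sqrt n\left(\|\tilde q(0)\|+\frac{\bar D}{\lambda_{\min}(\mathcal B_{ff})}\right)<\min_{i\ne j}|q_i^*-q_j^*|. \tag{1}$$

Here $\tilde q$ is the stacked position error, $\mathcal B_{ff}$ is the follower block of the bearing Laplacian, and $\bar D$ measures the other initial errors. With two leaders and a fixed spacing, (1) allows each follower an error of order $1/n$. This raises a question: does a larger formation really need more accurate placement?

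For scalar consensus it does not, because the maximum principle prevents the largest error from growing. Size-independent bounds and dimension-dependent limitations have been studied for other networks (Besselink and Knorn, 2018; Bamieh et al., 2012). The bearing Laplacian, however, couples the coordinates and has no maximum principle.

A better guide is the theory of elliptic operators with rough complex or matrix coefficients. Gaussian heat kernel bounds survive in the plane (Auscher, McIntosh and Tchamitchian, 1998). In higher dimensions, solutions can be unbounded (De Giorgi, 1968), and the heat semigroup can be unbounded on $L^\infty$ (Davies, 1997; see also Böhnlein and Egert, 2024). Those counterexamples use specially chosen coefficient tensors. In a formation, each edge carries only the projection determined by its own direction.

This paper makes three contributions, all for regular formations. First, we prove that the law of Cheng et al. tolerates position errors of order $n^{1/d-1/2}$ per agent, and we remove the factor $\sqrt n/\lambda_{\min}(\mathcal B_{ff})$ from the other terms. Second, for $d\le3$, we show that one local integrator also turns the condition on velocity and parameter errors into a size-independent bound for each agent. Finally, we prove that the exponent $1/d-1/2$ is optimal, by building a self-similar lever inside a cubic lattice.

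Section 2 formulates the problem. Section 3 proves the safety conditions, and Section 4 presents the worst-case example.

*Notation.* For $x\in\mathbb R^d$, $|x|$ and $|x|_\infty$ are the Euclidean and maximum norms, $B(x,r)$ is the closed ball, and $P_x=I_d-xx^T/|x|^2$. The standard basis is $\mathbf e_1,\dots,\mathbf e_d$. A *field* $u$ assigns a vector $u_i\in\mathbb R^d$ to each agent $i$, whose nominal position is $p_i$. We write

$$\|u\|_U^2=\sum_{p_i\in U}|u_i|^2,\quad \|u\|_1=\sum_i|u_i|,\quad \|u\|_\infty=\max_i|u_i|,\quad [u]=\max_{i\ne j}\frac{|u_i-u_j|}{|p_i-p_j|},$$

and $\|u\|=\|u\|_{\mathbb R^d}$. A function on $\mathbb R^d$ is identified with its values at the points $p_i$.

## 2. Preliminaries and Problem Formulation

### 2.1 Graphs and Regular Formations

Consider $n\ge3$ agents in $\mathbb R^d$, $d\ge2$, on an undirected graph with neighbor sets $\mathcal N_i$. Each agent is a leader or a follower. The target is $q_i^*(t)=p_i+\int_0^tv_c$, where $v_c$ is a common velocity, and the leaders follow it exactly.

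With $P_{ij}=P_{p_i-p_j}$, the bearing Laplacian $\mathcal B$ is defined by

$$E(u,w)=u^T\mathcal Bw=\sum_{\text{edges }\{i,j\}}(u_i-u_j)^TP_{ij}(w_i-w_j).$$

Put $E(u)=E(u,u)$, and let $E_U(u)$ be the sum over edges with both ends in $U$. We write $A=\mathcal B_{ff}$ and let it act on fields that vanish at the leaders. The *trivial motions* form the space $\mathcal T$ of maps $x\mapsto b+\lambda x$, with $b\in\mathbb R^d$ and $\lambda\in\mathbb R$.

**Definition 1 (Regular Formation).** The formation is *$K$-regular* if there are a number $h\in[1,K]$ and a compact convex set $\Omega$ of diameter $R$, containing all $p_i$ and a ball of radius $R/K$, such that:

- (R1) The points $p_i$ are at least $1$ apart, every edge has length at most $K$, and every point of $\Omega$ is within $h$ of some $p_i$.
- (R2) For every field $u$ and agent $i$, some $\alpha_i\in\mathcal T$ satisfies $\|u-\alpha_i\|^2_{B(p_i,8h)}\le K\,E_{B(p_i,K)}(u)$.

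**Remark 1.** Take the points of $\mathbb Z^d$ in a box with sides at least $2$. Join $x$ to $x+v$ for all $v\in\mathcal D=\{\mathbf e_a,\ \mathbf e_a\pm\mathbf e_b:a\ne b\}$. This *lattice box* is regular, with $K$ depending only on $d$ and the ratio of the sides. Indeed, its triangles are connected through common edges, so a field of zero energy on a sub-box is trivial. Only finitely many local shapes occur, which gives (R2). Adding edges of bounded length preserves regularity.

In Sections 2 and 3, positive constants $c,C$ depend only on $d$ and $K$. By (R1), the degrees are at most $C$, and $R^d\le Cn$.

Call two distinct agents *close* if their distance is at most $3h$. Following the segment $[p_i,p_j]$ gives a chain from $i$ to $j$ of at most $2|p_i-p_j|$ close pairs. Hence every agent belongs to a close pair, and

$$[u]\le2\max_{i,j\text{ close}}|u_i-u_j|. \tag{2}$$

### 2.2 Euler–Lagrange Systems

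The followers obey

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+D_i(q_i)\dot q_i=\tau_i,$$

with smooth coefficients. As usual, $M_i$ is symmetric and uniformly positive definite, $\dot M_i-2C_i$ is skew-symmetric, and $M_i\dot\zeta_i+C_i\zeta_i+D_i\dot q_i=Y_i\theta_i$ for a known regressor $Y_i$ and an unknown constant $\theta_i$.

The velocity $v_c=F\eta$ is generated by $\dot\eta=S\eta$. The followers estimate it by

$$\dot{\hat\eta}_i=S\hat\eta_i-L_o\sum_{j\in\mathcal N_i}(\hat v_i-\hat v_j),\qquad \hat v_i=F\hat\eta_i,$$

where $\hat v_j=v_c$ at the leaders. With positive definite gains $\Lambda_{s_i},\Lambda_{\theta_i}$ and $\kappa\in\{0,1\}$, the control law is

$$\begin{aligned}
\zeta_i&=\hat v_i-\sum_{j\in\mathcal N_i}P_{ij}(q_i-q_j)-\kappa z_i, & s_i&=\dot q_i-\zeta_i,\\
\tau_i&=Y_i\hat\theta_i-\Lambda_{s_i}s_i, & \dot{\hat\theta}_i&=-\Lambda_{\theta_i}Y_i^Ts_i,\\
\dot z_i&=-z_i+s_i, & z_i(0)&=0.
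\end{aligned} \tag{3}$$

For $\kappa=0$, this is the law of Cheng et al. (2025), written with the sign convention $\mathcal B\succeq0$. Set $\tilde q=q-q^*$, $\tilde v_i=\hat v_i-v_c$ and $\tilde\theta_i=\hat\theta_i-\theta_i$. Then

$$\dot{\tilde q}=-A\tilde q+\tilde v+s-\kappa z. \tag{4}$$

The function $V_i=s_i^TM_is_i+\tilde\theta_i^T\Lambda_{\theta_i}^{-1}\tilde\theta_i$ of Slotine and Li (1987) satisfies $\dot V_i=-2s_i^T\Lambda_{s_i}s_i$. Thus $s_i$ and $\tilde\theta_i$ are bounded, solutions exist for all $t\ge0$, and

$$\int_0^\infty|s_i|^2dt\le\sigma_i^2:=\frac{V_i(0)}{2\lambda_{\min}(\Lambda_{s_i})}. \tag{5}$$

### 2.3 Problem Formulation

**Assumption 1.** The formation is $K$-regular and has at least two leaders.

**Assumption 2.** The observer error satisfies $\nu^2:=\int_0^\infty\|\tilde v\|^2dt<\infty$.

Assumption 1 implies $A\succ0$, by Lemma 2(b) below. If $(S,F)$ is detectable, a suitable gain $L_o$ then makes $\tilde v$ decay exponentially (Cheng et al., 2025, Lemma 3), so Assumption 2 holds.

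Call a trajectory *nominal* if $s_i(0)=0$, $\tilde\theta_i(0)=0$ and $\hat\eta_i(0)=\eta(0)$ for all followers. On such a trajectory, $\tilde q(t)=e^{-tA}\tilde q(0)$ for either value of $\kappa$. The *safe radius* $\rho$ is the supremum of those $\varrho$ for which no nominal trajectory with $\|\tilde q(0)\|_\infty\le\varrho$ brings two agents to the same point.

**Problem 1.** Determine the worst-case dependence of $\rho$ on $n$ under Assumption 1, and extend the safety guarantee to trajectories that are not nominal.

## 3. Main Results

Since $|q_i-q_j|\ge(1-[\tilde q])|p_i-p_j|$, it suffices to bound $[\tilde q]$. We first control this quantity by the energy, and then estimate the energy near a given agent.

### 3.1 A Korn-Type Inequality

The next lemma is a discrete version of a known inequality for the trace-free part of a gradient (cf. Bauer et al., 2016).

**Lemma 1.** Let the formation be $K$-regular. For every field $u$, agent $i$ and $1\le r\le R$, there is $\alpha\in\mathcal T$ such that

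$$r^{-1}\|u-\alpha\|_{B(p_i,r)}+|(u-\alpha)_j-(u-\alpha)_l|\le C\,E_{B(p_i,r+6K)}(u)^{1/2}$$

for all close pairs $j,l$ with $p_j\in B(p_i,r)$.

*Proof.* Take $\alpha_j$ from (R2), with $\nabla\alpha_j=\lambda_jI_d$, and put $\epsilon_j^2=E_{B(p_j,5K)}(u)$. If $|p_j-p_l|\le4h$, then $|\alpha_j-\alpha_l|\le C\epsilon_j$ both at $p_j$ and at an agent close to $j$. These points are at least $1$ apart. Hence $\alpha_j-\alpha_l$ and its gradient are at most $C\epsilon_j$ on $B(p_j,2h)$.

Normalize the functions $\max(0,2h-|x-p_l|)$ to a partition of unity $\phi_l$ on $\Omega$, and set $\bar u=\sum_l\phi_l\alpha_l$. Then

$$|\bar u-\alpha_j|+|\nabla\bar u-\lambda_jI_d|\le C\epsilon_j\quad\text{on }\Omega\cap B(p_j,2h). \tag{6}$$

The convex set $U=\Omega\cap B(p_i,r)$ contains a ball of radius $r/K$. Write $\nabla\bar u=\varphi I_d+\Delta$ with $\operatorname{tr}\Delta=0$, and let $\lambda$ be the mean of $\varphi$ on $U$. By (6),

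$$\|\Delta\|_{L^2(U)}^2\le CE_{B(p_i,r+6K)}(u).$$

By Bogovskiĭ's theorem (Galdi, 2011, Lemma III.3.1), there is $w\in H_0^1(U)^d$ with $\operatorname{div}w=\varphi-\lambda$ and $\|\nabla w\|_{L^2}\le C\|\varphi-\lambda\|_{L^2}$. The constant depends only on $d$ and the ratio of the diameter of $U$ to its inradius. The identity $\int\operatorname{tr}(\nabla\bar u\nabla w)=\int\operatorname{div}\bar u\operatorname{div}w$ now gives

$$(d-1)\|\varphi-\lambda\|^2_{L^2(U)}=\int_U\operatorname{tr}(\Delta\nabla w).$$

Together with Poincaré's inequality, this yields $\alpha=b+\lambda x$ with

$$\|\nabla(\bar u-\alpha)\|_{L^2(U)}+r^{-1}\|\bar u-\alpha\|_{L^2(U)}\le C\|\Delta\|_{L^2(U)}.$$

For $p_j\in U$, the sets $U_j=U\cap B(p_j,1)$ have volume at least $c$ and bounded overlap. By (6) and (R2),

$$|\lambda_j-\lambda|\le C\big(\epsilon_j+\|\nabla(\bar u-\alpha)\|_{L^2(U_j)}\big),\qquad |u_j-\alpha(p_j)|\le C\big(\epsilon_j+\|\bar u-\alpha\|_{H^1(U_j)}\big).$$

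The first bound and (R2) control close pairs. Squaring and summing the second controls the norm. ∎

**Lemma 2.** In a $K$-regular formation, every field $u$ satisfies the following.

(a) $\min_{\alpha\in\mathcal T}\|u-\alpha\|\le CR\,E(u)^{1/2}$.

(b) If $u$ vanishes at two agents, then $[u]\le CE(u)^{1/2}$.

(c) If $i,j$ are close, $1\le r\le R$ and $U=B(p_i,r+6K)$, then $|u_i-u_j|\le C\big(E_U(u)^{1/2}+r^{-1}\|u\|_U\big)$.

*Proof.* Lemma 1 with $r=R$ gives (a). By (2), it also gives $[u-\alpha]\le CE(u)^{1/2}$. If $u$ vanishes at two agents, then $[\alpha]=|\lambda|\le[u-\alpha]$, which proves (b).

Part (c) is immediate for $r\le4h$. Otherwise, some agent $l$ satisfies $r/4\le|p_l-p_i|\le r$. The map $\alpha$ of Lemma 1 then obeys

$$r|\lambda|/4\le|\alpha(p_i)-\alpha(p_l)|\le2\|u\|_{B(p_i,r)}+2\|u-\alpha\|_{B(p_i,r)},$$

and (c) follows from Lemma 1. ∎

### 3.2 Transient Estimate

We use the exponential weights of the Davies–Gaffney method (Davies, 1992).

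**Lemma 3.** Suppose that Assumption 1 holds. Let $i,j$ be close, let $r\ge1$, and put

$$\bar r=\min(r,R),\qquad w_l=e^{-|p_l-p_i|/r},\qquad N_w(u)=\sum_lw_l^2|u_l|^2.$$

If $r^2/4\le1+t\le r^2$, $k\in\{0,1\}$ and $y=A^ke^{-tA}f$, then

$$|y_i-y_j|\le Cr^{-2k}\,\bar r^{-1}N_w(f)^{1/2}.$$

*Proof.* Let $E_w$ be the form $E$ with the term of each edge $\{l,l'\}$ multiplied by $w_lw_{l'}$. For any field $v$,

$$w_l^2v_l-w_{l'}^2v_{l'}=w_lw_{l'}(v_l-v_{l'})+(w_l-w_{l'})(w_lv_l+w_{l'}v_{l'}).$$

On an edge, the two weights are comparable and $|w_l-w_{l'}|\le Cw_l/r$. Therefore

$$|E(u,w^2v)-E_w(u,v)|\le Cr^{-1}E_w(u)^{1/2}N_w(v)^{1/2}.$$

Let $u=e^{-tA}f$. Taking $v=u$ and $v=Au$ gives

$$\tfrac{d}{dt}N_w(u)\le-E_w(u)+Cr^{-2}N_w(u),\qquad \tfrac{d}{dt}E_w(u)\le-N_w(Au)+Cr^{-2}E_w(u).$$

The same inequalities hold for $Au$. Thus $X_{2k}=N_w(A^ku)$ and $X_{2k+1}=E_w(A^ku)$ satisfy $\dot X_a\le-X_{a+1}+Cr^{-2}X_a$.

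The function $X=\sum_{a=0}^3(1+t)^aX_a/a!$ consequently obeys $\dot X\le Cr^{-2}X$. Also $X(0)\le CN_w(f)$, because the degrees are bounded. At the stated times we obtain $X_a\le Cr^{-2a}N_w(f)$ for $a\le3$. Finally, $w_l\ge c$ on $B(p_i,\bar r+6K)$, so Lemma 2(c) with radius $\bar r$ proves the claim. ∎

### 3.3 Collision Avoidance

**Theorem 1.** Under Assumptions 1 and 2, the law (3) gives $\tilde q(t)\to0$. Moreover, there is $C=C(d,K)$ such that

$$\sup_{t\ge0}\,[\tilde q(t)]\le C\Big(n^{\frac12-\frac1d}\|\tilde q(0)\|_\infty+\sigma+\nu\Big) \tag{7}$$

in each of the following cases:

(a) $\kappa=0$, $d\ge2$ and $\sigma=(\sum_i\sigma_i^2)^{1/2}$;

(b) $\kappa=1$, $d\in\{2,3\}$ and $\sigma=\max_i\sigma_i$.

If the right side of (7) is at most $1/2$, every pair of agents keeps at least half its desired distance. In particular, $\rho\ge c\,n^{1/d-1/2}$ for all $d\ge2$.

*Proof.* The input of (4) is square integrable and $A\succ0$, so $\tilde q\to0$. We bound the contributions to $\tilde q$ separately.

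By (R1), $\sum_lw_l^2\le C\bar r^d$. Lemma 3 with $r=\sqrt{1+t}$, together with (2), gives

$$[e^{-tA}f]\le CR^{d/2-1}\|f\|_\infty\le Cn^{1/2-1/d}\|f\|_\infty.$$

Next, if $\dot y=-Ay+g$ and $y(0)=0$, then

$$\tfrac d{dt}E(y)=-2\|Ay\|^2+2g^TAy\le\tfrac12\|g\|^2.$$

Lemma 2(b) yields $[y(t)]\le C(\int_0^\infty\|g\|^2)^{1/2}$. Taking $g=\tilde v$ and $g=s$, and using (5), proves (a).

In case (b), the remaining input is $s-z=\dot z$. By (3) and (5), $|z_i(t)|\le\sigma$ and $\int_0^\infty|z_i|^2\le\sigma^2$. The response to $\dot z$ is

$$z(t)-\int_0^tAe^{-t'A}z(t-t')\,dt',$$

and $[z]\le2\sigma$. Fix a close pair. Split the integral into the ranges $r^2/4\le1+t'\le r^2$, for $r=2,4,8,\dots$. By Lemma 3 and the Cauchy–Schwarz inequality, one range contributes to the difference across this pair at most

$$Cr^{-2}\bar r^{-1}\cdot r\cdot\Big(\int_0^\infty N_w(z)\Big)^{1/2}\le Cr^{d/2-2}\sigma.$$

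The series converges for $d\le3$, and (2) completes the proof. ∎

**Remark 2.** No condition on the Euclidean norm $\|\tilde q(0)\|$ alone can certify more than order $n^{-1/2}$ per agent when there are two leaders, since moving one follower by $3K$ can cause a collision. Theorem 1 gives order $1$ in the plane and $n^{-1/6}$ in space.

With two leaders, translating all followers shows that $\lambda_{\min}(A)\le C/n$. Condition (1) then requires $\bar D=O(n^{-3/2})$, whereas (7) only requires $\sigma$ and $\nu$ to lie below a constant. The observer term $\nu$ remains a network-wide quantity in both cases of Theorem 1.

## 4. A Worst-Case Example

**Theorem 2.** For every $d\ge3$ and $\varepsilon>0$, there are constants $K,C_\varepsilon$ and $K$-regular formations, with two leaders and arbitrarily large $n$, such that

$$\rho\le C_\varepsilon\,n^{\frac1d-\frac12+\varepsilon}.$$

The example is a lattice cube in which extra edges stiffen a linkage. Toward the center, each stage of the linkage is four times smaller than the previous one and moves $2^{d-2}$ times farther. The main task is to show that the surrounding lattice absorbs little of this gain.

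In this section, $c$ and $C$ depend only on $d$.

### 4.1 Construction

Let

$$\mu=2^{d-2},\qquad \xi=\frac{3(\mu+1)}{5(\mu-1)}\in\left(\tfrac35,\tfrac95\right],\qquad J=\operatorname{diag}(-1,1,\dots,1),\qquad T=-J.$$

Put $c_{-1}=0$ and $b_{-1}=(\xi+1)\mathbf e_1$. For $k\ge0$, put

$$c_k=(4J)^k(\xi\mathbf e_1+\mathbf e_2),\qquad c_k'=(4J)^k(\xi+1)\mathbf e_1,\qquad b_k=(J/\mu)^k(\mathbf e_1-\mathbf e_2).$$

Direct calculation gives

$$b_k\parallel c_k'-c_k,\qquad b_k-b_{k+1}\parallel c_k-c_{k+1},\qquad b_k\nparallel c_k-c_{k+1}. \tag{8}$$

The last two relations also hold for $k=-1$.

For a small $\delta\le1/100$, let $\square_k=\delta4^k[-1,1]^d$. The *pieces of index $k$* are the following sets and their images under $T$.

| Piece | Set | Allowed displacements |
|---|---|---|
| slider $Q_k$, $k\ge-1$ | $c_k+2\square_k$ | $\{b_k\}$ |
| arm, $k\ge-1$ | $[c_k,c_{k+1}]+\square_k$ | $[b_k,b_{k+1}]$ |
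| leg, $k\ge0$ | $[c_k,c_k']+\square_k$ | $[0,b_k]$ |
| base $W_k$, $k\ge0$ | $(4J)^k([1,32]\times[-2\delta,2\delta]^{d-1})$ | $\{0\}$ |

On the image of a piece under $T$, the allowed displacements are also mapped by $T$. Sliders and bases are called *boxes*. Arms and legs are called *tubes*.

**Lemma 4.** For a small $\delta=\delta(d)$, there is a smooth map $\psi:\mathbb R^d\to\mathbb R^d$ that takes allowed values on every piece and satisfies

$$\psi(Tx)=T\psi(x),\qquad |\psi(x)|+(1+|x|)|\nabla\psi(x)|\le C(1+|x|)^{1-d/2}.$$

*Proof.* The *core* of a piece is the set obtained for $\delta=0$. In the half-plane $x_2\ge0$, the arm cores lie in $|x_1|\le\xi x_2$ and occupy consecutive ranges of $x_2$. The leg cores leave this cone and lie on the distinct curves $|x_1|+x_2=4^k(\xi+1)$.

Thus cores meet only at the points $c_k$, at the points $Tc_k$, or at nonzero points of the $\mathbf e_1$-axis. At these points the values $b_k$, $Tb_k$ and $0$, respectively, are allowed for all the pieces concerned.

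By compactness and self-similarity under $4J$, we may choose $\delta$ so that the pieces meeting any ball $B(x,\delta(1+|x|))$ have cores with a common point. On each such ball, one constant of size at most $C(1+|x|)^{1-d/2}$ is therefore allowed. Patch these constants with a partition of unity of bounded overlap and with gradients at most $C/(1+|x|)$. Then average $\psi(x)$ with $T\psi(Tx)$. Both steps preserve the allowed sets, which are convex. ∎

Fix a large integer $H$, and put $L=H^{d+2}$ and $r_k=4^kL$. From now on, all pieces are dilated by $L$. Define

$$\Psi(x)=L^{1-d/2}\psi(x/L),\qquad \beta_k=L^{1-d/2}b_k.$$

For large $N$, the agents are the points of $\mathbb Z^d\cap[-r_{N+3},r_{N+3}]^d$. We retain the arms of index at most $N-1$ and the other pieces of index at most $N$. There are three kinds of edges, all of unit weight:

- *Short edges* $\{x,x+v\}$, for $v\in\mathcal D$, are present everywhere.
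- *Long edges* $\{x,x+Hv\}$ join points of a common piece. In a box, $v$ ranges over $\mathcal D$. In a tube, $v$ is the primitive integer vector along its core.
- *Star edges* join the origin to every other agent in $Q_{-1}$.

The leaders are $\pm4L\mathbf e_1$. They lie in bases, so $\Psi$ vanishes there. Only finitely many tube directions occur. By Remark 1, the formation is $K$-regular with $K=K(d,H)$ independent of $N$.

Set $\Pi_Z=I_d$ for a box $Z$, and $\Pi_Z=P_v$ for a tube of direction $v$. By (8), $\Pi_Z\Psi$ is constant on each piece and is zero on legs and bases. Thus $\Psi$ has no energy on long or star edges.

### 4.2 Stiffness of the Linkage

We repeatedly use equivalence of norms for affine maps $\alpha$. If a box $Z\subset B(0,Cr)$ has sides comparable to a large number $r$, then

$$\sup_{B(0,Cr)}|\alpha|+r|\nabla\alpha|\le Cr^{-d/2}\|\alpha\|_Z. \tag{9}$$

**Lemma 5.** Let $Z$ be a piece of index $k$, and let $u$ be a field.

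(a) If $Z$ is a box, some $\alpha\in\mathcal T$ satisfies $\|u-\alpha\|_Z\le C(r_k/H)E_Z(u)^{1/2}$.

(b) If $Z$ is a tube, $Z'$ is the box at either end, and $b\in\mathbb R^d$, then

$$\|\Pi_Z(u-b)\|_Z\le C\|u-b\|_{Z'}+C(r_k/H)E_Z(u)^{1/2}.$$

*Proof.* (a) Each residue class modulo $H\mathbb Z^d$ in $Z$, with its long edges, is a dilated lattice box. Some class $Z_0$ has energy at most $H^{-d}E_Z(u)$. Lemma 2(a) gives $\alpha\in\mathcal T$ with

$$\|u-\alpha\|_{Z_0}^2\le C(r_k/H)^2H^{-d}E_Z(u).$$

Cover the agents of $Z$ by lattice cubes $U\subset Z$ of side $2H$, with bounded overlap. Lemma 2(a) for the short edges gives $\alpha_U\in\mathcal T$ with $\|u-\alpha_U\|_U^2\le CH^2E_U(u)$. Each $U$ contains two points of $Z_0$ at distance $H$, so

$$\|\alpha_U-\alpha\|_U^2\le CH^d\|\alpha_U-\alpha\|^2_{U\cap Z_0}.$$

Summing over $U$ yields $\|u-\alpha\|_Z^2\le C(r_k^2/H^2+H^{d+2})E_Z(u)$. The first term dominates, by the choice of $L$.

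(b) The long edges parallel to the tube divide its agents into paths with $M\le Cr_k/H$ vertices. At least $cM$ vertices of each path lie in $Z'$. Along one path, $\Pi_Z(u-b)$ varies by at most $\sqrt M$ times the square root of the path's energy. Summing the resulting squared bounds over all vertices and paths proves (b). ∎

Let $\mathcal U$ be the space of fields that vanish at the leaders and satisfy $u_{Tx}=Tu_x$. It is invariant under $A$ and contains $\Psi$. For $u\in\mathcal U$, the value at the origin is parallel to $\mathbf e_1$. We may thus define a linear functional $\ell$ by $u_0=\ell(u)\beta_{-1}$, and $\ell(\Psi)=1$.

Put

$$m=H/r_{N+3},\qquad \mathcal Q(u,w)=E(u,w)+m^2u^Tw.$$

Define the shells $S_0=\{|x|_\infty<r_1\}$ and $S_k=\{r_k\le|x|_\infty<r_{k+1}\}$ for $k\ge1$. Assign each edge to the shell of its inner end. This splits $\mathcal Q$ as $\sum_k\mathcal Q_k$. By Lemma 4,

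$$\mathcal Q_k(\Psi)\le C\qquad\text{whenever }mr_k\le1. \tag{10}$$

For a given field $u$, set $\omega_{-1}=0$ and

$$\omega_k^2=\mathcal Q_k(u),\qquad \gamma_k=\sum_{l\ge k-1}2^{k-l}\omega_l,\qquad \Gamma_k^2=\sum_{l\ge k}\gamma_l^2.$$

Then $\omega_k\le\gamma_k$ and $\gamma_{k+1}\le2\gamma_k$. Young's convolution inequality gives

$$\Gamma_k^2\le C\sum_{l\ge k-1}\omega_l^2. \tag{11}$$

The energy of $u$ on a piece of index $k$ is at most $C\gamma_{\max(k,0)}^2$.

**Lemma 6.** For every $u\in\mathcal U$, there are real numbers $a_0,\dots,a_N$ such that:

(i) $\|\Pi_Z(u-a_k\Psi)\|_Z\le Cr_k\gamma_k/H$ for every piece $Z$ of index $k\ge0$;

(ii) $|a_k|\le C\gamma_k$, and $\|u\|_{S_k}\le Cr_k\gamma_k$ for $1\le k\le N$;

(iii) $|a_k|\le CH^{-1/2}\Gamma_k$ and $|\ell(u)|\le CH^{-1/2}\Gamma_0$.

*Proof.* By symmetry, the images under $T$ need no separate treatment.

*Bases.* Let $\alpha_l$ approximate $u$ on $W_l$ as in Lemma 5(a). The box $W_l\cap W_{l+2}$ has sides comparable to $r_l$. By (9), for $k\le l\le N-2$,

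$$\sup_{W_k}|\alpha_l-\alpha_{l+2}|\le CH^{-1}r_l^{1-d/2}\sum_{j=l}^{l+4}\omega_j.$$

For $l\in\{N-1,N\}$, the same bound holds for $\alpha_l$ itself, because $\mathcal Q$ contains the term $m^2\|u\|^2$. Sum over $l=k,k+2,\dots$, and use $r_k^{d/2}r_l^{1-d/2}\le2^{k-l}r_k$, which holds since $d\ge3$. This gives $\|u\|_{W_k}\le Cr_k\gamma_k/H$.

*Legs and sliders.* Lemma 5(b), with $b=0$ and $Z'=W_k$, now gives (i) on the leg $Z$ of index $k$. Let $\alpha=b+\lambda(x-Lc_k)$ approximate $u$ on $Q_k$. Applying (9) to $\Pi_Z\alpha$ on the cube $L(c_k+\square_k)$ gives

$$|\Pi_Zb|+r_k|\lambda|\le Cr_k^{1-d/2}\gamma_k/H.$$

By (8), $b-\Pi_Zb=a_k\beta_k$ for some real $a_k$. This defines $a_k$ and proves (i) on $Q_k$.

*Arms.* On the arm $Z$ of index $k$, we have $\Pi_Z\Psi=\Pi_Z\beta_k=\Pi_Z\beta_{k+1}$. By (8), this vector has length at least $cr_k^{1-d/2}$. Lemma 5(b) with $b=a_k\beta_k$ and $Z'=Q_k$ proves (i). Comparing with the estimate for $Q_{k+1}$ on $Z\cap Q_{k+1}$ gives

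$$|a_k-a_{k+1}|\le C\gamma_k/H. \tag{12}$$

*Shells.* The region $U=\{r_{k-1}\le|x|_\infty\le r_{k+3}\}$ is a union of $2d$ boxes. Any two that are not opposite overlap in a box of comparable size. Lemma 2(a) and (9) give a single $\alpha\in\mathcal T$ with $\|u-\alpha\|_U\le Cr_k\gamma_k$. Since $W_k\subset U$, the bound on the base and (9) imply $\|u\|_U\le Cr_k\gamma_k$. Since $Q_k\subset U$, part (ii) follows.

*Amplitudes.* The term $m^2\|u\|^2$ and (i) on $Q_N$ give $|a_N|\le C\gamma_N/H$. By (12) and (ii),

$$a_k^2\le a_N^2+\sum_{l=k}^{N-1}|a_l-a_{l+1}|\,|a_l+a_{l+1}|\le C\Gamma_k^2/H.$$

*The origin.* Let $\alpha=b+\lambda x$ approximate $u$ on $Q_{-1}$, and let $Z$ be the arm of index $-1$. Lemma 5(b) with $Z'=Q_0$, followed by (9), gives

$$|\Pi_Z(b-a_0\beta_{-1})|\le CL^{1-d/2}\gamma_0/H.$$

On a star edge,

$$P_x(u_0-b)=P_x(u_0-u_x)+P_x(u_x-\alpha(x)).$$

Also $\sum_{x\in Q_{-1}\setminus\{0\}}P_x\succeq cL^dI_d$. Squaring and summing gives $|u_0-b|\le CL^{1-d/2}\gamma_0/H$. By (8), we conclude that $|\ell(u)-a_0|\le C\gamma_0/H$, which completes (iii). ∎

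### 4.3 Proof of Theorem 2

We may assume $\varepsilon<1/2$. Let $G\in\mathcal U$ solve

$$\mathcal Q(G,w)=\ell(w)\qquad\text{for all }w\in\mathcal U. \tag{13}$$

The quantities $\omega_k,\gamma_k,\Gamma_k,a_k$ now refer to $G$. Taking $w=G$ and using (11) and Lemma 6(iii) gives

$$\Gamma_0\le CH^{-1/2}. \tag{14}$$

Fix a smooth function $0\le\chi\le1$ that is even in each coordinate, equals $1$ on $[-2,2]^d$, and vanishes outside $[-3,3]^d$. Put $\chi_k(x)=\chi(x/r_k)$ and

$$\Phi_k=\mathcal Q_k(G,\chi_k\Psi).$$

This number measures the force transmitted through stage $k$. We consider only indices with $mr_k\le1$. For $H\ge256$, these satisfy $k\le N-1$.

For large $H$, an edge on which $\chi_k$ varies has both ends in the zone $1.9r_k\le|x|_\infty\le3.1r_k$. Up to the symmetry $T$, this zone meets only the arm and leg of index $k$ and the bases $W_{k-2},W_{k-1},W_k$.

**Step 1: change of the transmitted force.** Taking $w=\chi_k\Psi$ in (13) gives $\Phi_k=1-\sum_{l<k}\mathcal Q_l(G,\Psi)$. By (10),

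$$\Phi_0=1,\qquad |\Phi_{k+1}-\Phi_k|\le C\omega_k. \tag{15}$$

**Step 2: decay of the exterior energy.** Let $k\ge2$ and $y=G-a_k\Psi$. Taking $w=(1-\chi_k)G$ in (13) gives

$$\sum_{l\ge k}\omega_l^2=\mathcal Q_k(G,\chi_kG)=\mathcal Q_k(G,\chi_ky)+a_k\Phi_k. \tag{16}$$

The cutoff changes by at most $C/r_k$ on a short edge and by at most $CH/r_k$ on a long edge. The product rule therefore gives

$$\mathcal Q_k(\chi_ky)\le2\mathcal Q_k(y)+\frac{C}{r_k^2}\|y\|_{S_k}^2+\frac{CH^2}{r_k^2}\sum_Z\|\Pi_Zy\|_Z^2\le C\gamma_{k-2}^2.$$

The sum runs over the pieces meeting the zone. The last inequality uses (10), Lemma 6(i) and (ii), and $\Psi=0$ on the bases. Its constant does not depend on $H$.

Combining this with (11), (16) and Lemma 6(iii), we obtain

$$\Gamma_{k+1}^2\le C(\Gamma_{k-2}^2-\Gamma_{k+1}^2)+CH^{-1/2}\Gamma_{k-2}|\Phi_k|.$$

Move $C\Gamma_{k+1}^2$ to the left, as in the hole-filling method of Widman (1971). Taking square roots gives a constant $\vartheta=\vartheta(d)<1$ with

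$$\Gamma_{k+1}\le\vartheta\Gamma_{k-2}+CH^{-1/2}|\Phi_k|. \tag{17}$$

**Step 3: the force decays slowly.** By (15), $|\Phi_{k+3}-\Phi_k|\le C_1\Gamma_{k-2}$ for some $C_1=C_1(d)$. Choose $\epsilon_0>0$ so small that

$$1-C_1\epsilon_0>\max(\vartheta,4^{-3\varepsilon}).$$

We claim that, for $H$ large in terms of $d$ and $\epsilon_0$,

$$\Gamma_{k-2}\le\epsilon_0\Phi_k,\qquad \Phi_k\ge\tfrac12\,4^{-\varepsilon k} \tag{18}$$

for all $k=2,5,8,\dots$ with $mr_k\le1$.

For $k=2$, this follows from (14) and (15). Suppose that it holds at $k$. Then $\Phi_{k+3}\ge(1-C_1\epsilon_0)\Phi_k$, and (17) gives

$$\Gamma_{k+1}\le(\vartheta\epsilon_0+CH^{-1/2})\Phi_k\le\epsilon_0(1-C_1\epsilon_0)\Phi_k\le\epsilon_0\Phi_{k+3}.$$

This proves the claim.

**Step 4: a lower bound for $\|G\|_1$.** Let $k$ be the largest index covered by (18), so that $mr_k\ge1/64$. The short edges and the term in $m^2$ contribute at most $C\omega_k\le C\epsilon_0\Phi_k$ to $\Phi_k$. We take $\epsilon_0$ small enough that this is at most $\Phi_k/2$.

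Among the other edges, only the long edges of the arm $Z$ of index $k$ and of its image contribute. A path $(x_j)$ in $Z$ contributes

$$\sum_j(G_{x_{j+1}}-G_{x_j})^T\,\Pi_Z\beta_k\,\big(\chi_k(x_{j+1})-\chi_k(x_j)\big).$$

The cutoff is constant near both ends of the path, so summation by parts produces no boundary terms. The second differences of $\chi_k$ are at most $CH^2r_k^{-2}$. Hence $\Phi_k\le CH^2r_k^{-1-d/2}\|G\|_1$. By (18),

$$m^2\|G\|_1\ge M_N:=c_H\,r_{N+3}^{\,d/2-1-\varepsilon},$$

where $c_H>0$ is independent of $N$.

**Step 5: the collision.** Put $f_x=G_x/|G_x|$, with $f_x=0$ where $G_x=0$. Then $f\in\mathcal U$ and $\|f\|_\infty\le1$. Taking $w=(A+m^2I)^{-1}f$ in (13) gives

$$m^2\|G\|_1=m^2\ell\big((A+m^2I)^{-1}f\big)=\int_0^\infty m^2e^{-m^2t}\,\ell(e^{-tA}f)\,dt.$$

Therefore $\sup_t\ell(e^{-tA}f)\ge M_N$.

Consider the nominal trajectory with $\tilde q(0)=\varrho f$, where $\varrho=8L/(M_N|\beta_{-1}|)$. For large $N$, we have $\varrho<1/2$. In the frame of the leaders, the central follower is at $\varrho\,\ell(e^{-tA}f)\beta_{-1}$, so it stays on the $\mathbf e_1$-axis. Its coordinate starts below $1/2$ and has supremum at least $8L$. By continuity, it meets the leader at $4L\mathbf e_1$.

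Since $n=(2r_{N+3}+1)^d$, we conclude that $\rho\le\varrho\le C_\varepsilon n^{1/d-1/2+\varepsilon}$. ∎

**Remark 3.** In three dimensions, Theorem 2 gives one value of $K$ for which no fixed placement accuracy protects all $K$-regular formations. Theorem 1 excludes this in the plane for every $K$. The example is asymptotic, its constants are not optimized, and $K$ depends on $\varepsilon$. It concerns the law (3) and places no restriction on controllers with an explicit avoidance mechanism.

## 5. Conclusion

For regular formations under the bearing-driven law (3), the worst-case safe radius has exponent $1/d-1/2$ in the number of agents. Planar formations can therefore grow without more accurate placement, while in space the tolerance can decrease almost as fast as $n^{-1/6}$. The safety condition extends to uncertain Euler–Lagrange agents without reference to $\lambda_{\min}(\mathcal B_{ff})$.

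The observer error still enters through a network-wide norm. Determining its sharp per-agent tolerance is a natural next problem.
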